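# A SHORT PROOF OF THE MINIMAX SOLUTION FOR ROBUST TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a source task lies within a known distance of a target task, one has to decide how much weight the source data deserve. The paper *Robust Transfer Learning Based on Minimax Principle* gives the minimax weight in a Gaussian model, in terms of a ratio of Bessel functions. Its decisive step is quoted from the literature on the bounded normal mean, where it rests on Karlin's sign-change theorem and a separate comparison of two endpoint risks. We replace both ingredients by one identity for the risk. The result is a short, self-contained proof that covers every dimension and the whole stated range of task distances. We also determine in which sense the solution is unique.

## 1 INTRODUCTION

Transfer learning trades the variance of a small target sample against the bias of a larger source sample. The paper *Robust Transfer Learning Based on Minimax Principle*, cited below as [RTL], studies this trade-off when only a bound on the task distance is known. Its main theorem identifies a minimax estimator as a combination of the two empirical distributions with an explicit, data-dependent weight.

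Computing this estimator is routine: it is a posterior mean when the difference between the tasks is uniform on a sphere. The difficulty is to show that no difference *inside* the sphere gives a larger risk. In [RTL] this is Lemma B.4, which is quoted without proof. The established argument has two stages. A sign-change argument shows that the risk is largest at the center or on the boundary (Casella & Strawderman, 1981; Berry, 1990). An inequality for expected squared Bessel ratios then decides between the two (Marchand & Perron, 2002).

We compare every interior point with the boundary at once. In dimension $k$, for a sphere of radius $m$, the risk at a point of squared norm $t$ is

$$m^2-k\,c_1(t)+t\,\bigl(1-c_1(t)-c_2(t)\bigr),$$

where $c_1$ and $c_2$ are positive and decreasing. Orthogonality of the posterior mean shows that, at $t=m^2$, the last bracket has the sign of $k-m^2$. When $m^2\le k$, each term is therefore largest on the boundary.

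Our contributions are the following:

- We prove the main theorem of [RTL], including the step quoted there, without total positivity, an analysis of the shape of the risk, or estimates of Bessel integrals.
- We obtain the matching lower bound from proper priors, in place of the improper prior implicit in [RTL].
- We show that the solution is unique among translation-equivariant estimators, and that it is unique among all estimators exactly when $k\le2$.

Appendix A contains the entire proof of the main theorem. Appendices B and C treat the complements and are not used in it.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

For the target and source tasks $i=T,S$, let $P^{(i)}$ be a distribution on a finite set $\mathcal X\times\mathcal Y$, and let $\hat P^{(i)}$ be its empirical version from $n_i$ samples. For a positive reference distribution $R$, write

$$\chi_R^2(P,Q)\triangleq\bigl\|(P-Q)/\sqrt R\bigr\|^2,\qquad H^2(P,Q)\triangleq\tfrac12\bigl\|\sqrt P-\sqrt Q\bigr\|^2,$$

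with entrywise operations and the Euclidean norm. We also use

$$I_\nu(x)\triangleq\sum_{n\ge0}\frac{(x/2)^{2n+\nu}}{n!\,\Gamma(n+\nu+1)},\qquad J_k(x)\triangleq\frac{I_{k/2}(x)}{I_{k/2-1}(x)}. \tag{1}$$

The quotient $J_k(x)/x$ is extended to $x=0$ by continuity.

### 2.2 MINIMAX FORMULATION

In [RTL], multinomial sampling is replaced by a Gaussian surrogate. One observes independent vectors

$$u\sim\mathcal N(u_0,\sigma_1^2\mathbf I_k),\qquad v\sim\mathcal N(v_0,\sigma_2^2\mathbf I_k),$$

and seeks an estimator $e$ that attains

$$\inf_{e}\ \sup_{u_0,v_0\in\mathbb R^k:\ \|u_0-v_0\|\le r}\ \mathbb E\|e(u,v)-u_0\|^2. \tag{2}$$

The two formulations, made precise in Eqs. (37) and (40) of [RTL], are the following instances with $k=|\mathcal X||\mathcal Y|$.

**Formulation 1 (referenced $\chi^2$-distance):**

$$u=\hat P^{(T)}/\sqrt R,\quad v=\hat P^{(S)}/\sqrt R,\quad \sigma_1^2=\frac1{n_T},\quad\sigma_2^2=\frac1{n_S},\quad r=D.$$

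The reported estimate is $Q=\sqrt R\,e$.

**Formulation 2 (Hellinger distance):**

$$u=\sqrt{\hat P^{(T)}},\quad v=\sqrt{\hat P^{(S)}},\quad \sigma_1^2=\frac1{2n_T},\quad\sigma_2^2=\frac1{2n_S},\quad r=\sqrt2\,D.$$

The reported estimate is $Q=e^2$.

As in the proof in [RTL], the reference $R$ is held fixed, and the observations and their means range over $\mathbb R^k$. That paper displays only the source parameter under the maximum. If the target were fixed and all estimators were allowed, a constant estimator would have zero risk. One must therefore either maximize over both means, as in (2), or restrict the estimators. The natural restriction is *equivariance*:

$$e(u+a,v+a)=e(u,v)+a\quad\text{for all }a\in\mathbb R^k.$$

We prove the theorem under both readings.

## 3 ANALYSES FOR DISCRETE DATA

### 3.1 ANALYTICAL SOLUTION OF FORMULATION 1

**Theorem 3.1** ([RTL], Theorem 3.1). *Suppose $D^2\le k(1/n_T+1/n_S)$, and put $D_1\triangleq\sqrt{\chi_R^2(\hat P^{(T)},\hat P^{(S)})}$. Then $(1-\alpha_1)\hat P^{(T)}+\alpha_1\hat P^{(S)}$ is minimax in Formulation 1, where*

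$$\alpha_1=\frac{n_S}{n_T+n_S}\left(1-\frac D{D_1}J_k\!\left(\frac{n_Tn_SDD_1}{n_T+n_S}\right)\right).$$

### 3.2 ANALYTICAL SOLUTION OF FORMULATION 2

**Theorem 3.2** ([RTL], Theorem 3.3). *Suppose $D^2\le \frac k4(1/n_T+1/n_S)$, and put $D_2\triangleq H(\hat P^{(T)},\hat P^{(S)})$. Then $\bigl[(1-\alpha_2)\sqrt{\hat P^{(T)}}+\alpha_2\sqrt{\hat P^{(S)}}\bigr]^2$ is minimax in Formulation 2, where*

$$\alpha_2=\frac{n_S}{n_T+n_S}\left(1-\frac D{D_2}J_k\!\left(\frac{4n_Tn_SDD_2}{n_T+n_S}\right)\right).$$

### 3.3 THE COMMON GAUSSIAN SOLUTION

Both theorems are cases of the next one, which contains Lemma B.1 of [RTL].

**Theorem 3.3.** *Let $k\ge1$, $\sigma^2\triangleq\sigma_1^2+\sigma_2^2$ and $0\le r\le\sigma\sqrt k$. The infimum in (2) is attained by*

$$e^*=(1-\alpha)u+\alpha v,\qquad \alpha=\frac{\sigma_1^2}{\sigma^2}\left(1-\frac r{\|u-v\|}J_k\!\left(\frac{r\|u-v\|}{\sigma^2}\right)\right). \tag{3}$$

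*For each fixed $u_0$, it is also the unique equivariant estimator, up to null sets, that minimizes the maximum risk over $\{v_0:\|u_0-v_0\|\le r\}$.*

**Remark 3.4.** The hypothesis $r\le\sigma\sqrt k$ enters the proof once, to fix the sign in (9). By (5), it also ensures $0\le\alpha\le\sigma_1^2/\sigma^2$, so that (3) is a convex combination.

The wording of [RTL] suggests uniqueness among all estimators. This holds only in low dimensions.

**Proposition 3.5.** *Let $0<r\le\sigma\sqrt k$. Up to null sets, $e^*$ is the only solution of (2) if and only if $k\le2$.*

## 4 CONTINUOUS CASE

For continuous data, [RTL] fixes features $\boldsymbol f(x)\in\mathbb R^d$ and estimates the topmost weights $\boldsymbol g(y)\in\mathbb R^d$. The marginals are treated as known, and $\Lambda_i\triangleq\mathbb E_{P_X^{(i)}}[\boldsymbol f\boldsymbol f^{\mathrm T}]$ is invertible. In the coordinates of Section 2.2, the model for task $i$ is

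$$\sqrt{P_X^{(i)}(x)P_Y^{(i)}(y)}\,\bigl(1+\boldsymbol f^{\mathrm T}(x)\boldsymbol g(y)\bigr).$$

Formulation 1 uses the target marginals for both tasks, here and in the definitions of $\Lambda_i$ and $A_i$. Let $\hat{\boldsymbol g}_i$ be the least-squares fit, let $\boldsymbol g_i$ be its mean, and set

$$A_i\boldsymbol g\triangleq\Bigl(\sqrt{P_Y^{(i)}(y)}\,\Lambda_i^{1/2}\boldsymbol g(y)\Bigr)_{y\in\mathcal Y}.$$

**Corollary 4.1** ([RTL], Theorems 4.1 and 4.2). *Take $\sigma_1,\sigma_2,r$ from either formulation, and suppose $r\le\sigma\sqrt{d|\mathcal Y|}$. Under the loss $\|A_T(\boldsymbol g-\boldsymbol g_T)\|^2$ and the constraint $\|A_T\boldsymbol g_T-A_S\boldsymbol g_S\|\le r$, the weights*

$$(1-\alpha)\hat{\boldsymbol g}_T+\alpha A_T^{-1}A_S\hat{\boldsymbol g}_S$$

*are minimax. Here $\alpha$ is given by (3) with $k=d|\mathcal Y|$, $u=A_T\hat{\boldsymbol g}_T$ and $v=A_S\hat{\boldsymbol g}_S$.*

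## 5 RELATED WORKS

### 5.1 MINIMAX ESTIMATOR OF BOUNDED NORMAL MEAN

Casella & Strawderman (1981) proved that the two-point prior is least favorable on a short interval, and Berry (1990) extended their approach to balls. Karlin's (1957) sign-change theorem reduces the question to the endpoint inequality

$$\mathbb E_{\theta=0}\,J_k^2(m\|Z\|)+\mathbb E_{\|\theta\|=m}\,J_k^2(m\|Z\|)\le1,\qquad Z\sim\mathcal N(\theta,\mathbf I_k).$$

The closest earlier work is that of Marchand & Perron (2002), who established minimaxity for all $m\le\sqrt k$. The conclusion of our Lemma A.2, that the risk is largest on the boundary, is theirs. Dytso et al. (2018) follow the same two-stage plan for channel capacity. Our account of the older proofs relies on recollection and on later literature, and has not been checked against the originals.

What we offer as new is the use of (8) and (9) to treat the whole ball in one step. The sign-change method also characterizes the exact cutoff radius beyond $\sqrt k$. The theorems of [RTL] do not need that cutoff, and we do not recover it.

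### 5.2 RISK IDENTITIES

The individual tools in Appendix A are classical. The decrease of $J_k(x)/x$ is used by Marchand & Perron (2001). Proving such monotonicity by reading a ratio of series as an expectation is a standard device; see Kortbi & Marchand (2012, Lemma 2.4). Equation (4) is the Riccati equation for the Bessel ratio (Amos, 1974) in vector form. Shifts of chi-square degrees of freedom and divergence identities come from shrinkage estimation (Bock, 1975; Stein, 1981). Fourdrinier & Marchand (2010) apply Stein's identity to priors on spheres.

### 5.3 TWO SAMPLES WITH A CONSTRAINED DIFFERENCE

Passing to the pooled mean and the difference is the rotation technique of Blumenthal & Cohen (1968) and Cohen & Sackrowitz (1970). It was applied to bounded differences by van Eeden & Zidek (2004), is reviewed by Marchand & Strawderman (2004), and also appears in [RTL]. Appendix B adapts Blyth's method in the form of Brown & Hwang (1982), and the perturbation of Stein (1956).

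## 6 CONCLUSION

The minimax transfer rule of [RTL] follows from three facts about a posterior mean: its shrinkage factor decreases, its squared norm and its divergence have a constant sum, and it is orthogonal to its own error. Together they place the worst case on the boundary and explain the condition $m^2\le k$.

## REFERENCES

[RTL] *Robust Transfer Learning Based on Minimax Principle.* Manuscript.

D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 28, 1974.

J. C. Berry. Minimax estimation of a bounded normal mean vector. *J. Multivariate Anal.*, 35, 1990.

S. Blumenthal and A. Cohen. Estimation of the larger translation parameter. *Ann. Math. Statist.*, 39, 1968.

M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, 3, 1975.

L. D. Brown and J. T. Hwang. A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, 1982.

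G. Casella and W. E. Strawderman. Estimating a bounded normal mean. *Ann. Statist.*, 9, 1981.

A. Cohen and H. B. Sackrowitz. Estimation of the last mean of a monotone sequence. *Ann. Math. Statist.*, 41, 1970.

A. Dytso, M. Al, H. V. Poor, and S. Shamai. On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective. arXiv:1804.08524, 2018.

D. Fourdrinier and É. Marchand. On Bayes estimators with uniform priors on spheres and their comparative performance with maximum likelihood estimators for estimating bounded multivariate normal means. *J. Multivariate Anal.*, 101, 2010.

S. Karlin. Pólya type distributions, II. *Ann. Math. Statist.*, 28, 1957.

O. Kortbi and É. Marchand. Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054, 2012.

É. Marchand and F. Perron. Improving on the MLE of a bounded normal mean. *Ann. Statist.*, 29, 2001.

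É. Marchand and F. Perron. On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.*, 58, 2002.

É. Marchand and W. E. Strawderman. Estimation in restricted parameter spaces: A review. *IMS Lecture Notes Monogr. Ser.*, 45, 2004.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. Third Berkeley Symp.*, 1956.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

C. van Eeden and J. V. Zidek. Combining the data from two normal populations to estimate the mean of one when their means difference is bounded. *J. Multivariate Anal.*, 88, 2004.

## A PROOF OF THEOREMS 3.1, 3.2 AND 3.3

Fix $m>0$. Let $\Theta$ be uniform on the sphere of radius $m$ in $\mathbb R^k$. Given $\Theta=\theta$, let $Z\sim\mathcal N(\theta,\mathbf I_k)$, and put $\delta(z)\triangleq\mathbb E[\Theta\mid Z=z]$. For any $\theta\in\mathbb R^k$, we write $\mathbb E_\theta$ for expectation under $Z\sim\mathcal N(\theta,\mathbf I_k)$.

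**Lemma A.1.** *We have $\delta(z)=h(\|z\|^2)\,z$, where $h(s)=mJ_k(m\sqrt s)/\sqrt s$ is positive, bounded and strictly decreasing. Moreover,*

$$\|\delta\|^2+\operatorname{div}\delta=m^2. \tag{4}$$

*Proof.* Let $F(z)\triangleq\mathbb E\exp\langle\Theta,z\rangle$. Since $\|\Theta\|=m$, Bayes' formula gives $\delta=\nabla F/F$, and $\Delta F=m^2F$. This proves (4).

By symmetry, $F(z)=\sum_n a_n\|z\|^{2n}$ with $a_0=1$. Comparing coefficients in $\Delta F=m^2F$ gives $2(n+1)a_{n+1}=m^2a_n/(k+2n)$. Hence $\delta(z)=h(\|z\|^2)z$ with

$$h(s)=\frac{\sum_n \frac{m^2}{k+2n}\,a_ns^n}{\sum_n a_ns^n},\qquad a_n=\frac{\Gamma(k/2)\,(m^2/4)^n}{n!\,\Gamma(n+k/2)}. \tag{5}$$

By (1), this is the stated Bessel ratio, and $0<h\le m^2/k$. For $s>0$, let $N$ have probabilities proportional to $a_ns^n$. Differentiating (5) gives

$$s\,h'(s)=\operatorname{Cov}\Bigl(N,\frac{m^2}{k+2N}\Bigr)<0,$$

because the second variable is a strictly decreasing function of the first. $\square$

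By symmetry, the risk $\mathbb E_\theta\|\delta(Z)-\theta\|^2$ depends only on $t=\|\theta\|^2$. We denote it by $\rho(t)$.

**Lemma A.2.** *If $m^2\le k$, then $\rho(t)\le\rho(m^2)$ for $0\le t\le m^2$.*

*Proof.* Let $\chi^2_p(t)$ be a chi-square variable with $p$ degrees of freedom and noncentrality $t$. Using its standard representation as a Poisson mixture, define

$$c_j(t)\triangleq\mathbb E\,h\bigl(\chi^2_{k+2j}(t)\bigr)=\exp(-t/2)\sum_{n\ge0}\frac{(t/2)^n}{n!}\,\mathbb E\,h\bigl(\chi^2_{k+2j+2n}(0)\bigr)>0.$$

Termwise differentiation gives

$$2c_j'=c_{j+1}-c_j<0, \tag{6}$$

where the sign holds because adding two degrees of freedom increases the argument of $h$.

Take the gradient in $\theta$ of $\mathbb E_\theta h(\|Z\|^2)=c_0(\|\theta\|^2)$, differentiating the Gaussian density. This gives $\mathbb E_\theta[(Z-\theta)h(\|Z\|^2)]=(c_1-c_0)\theta$, which is the first identity below. Taking its divergence in $\theta$ gives the second:

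$$\mathbb E_\theta\,\delta(Z)=c_1\theta,\qquad \mathbb E_\theta\operatorname{div}\delta(Z)=kc_1+t(c_2-c_1). \tag{7}$$

Both differentiations are justified because $h$ is bounded and the Jacobian of $\delta$, which is the posterior covariance of $\Theta$, is bounded. Now expand the square in the risk and use (4) and (7):

$$\rho(t)=\bigl[m^2-kc_1-t(c_2-c_1)\bigr]-2tc_1+t=m^2-k\,c_1(t)+t\,G(t). \tag{8}$$

Here $G\triangleq1-c_1-c_2$, which is increasing by (6).

On the sphere, the risk has a second expression. It equals the Bayes risk, and $\Theta-\delta(Z)$ is orthogonal to $\delta(Z)$. So by (7),

$$\rho(m^2)=\mathbb E\langle\Theta-\delta(Z),\Theta\rangle=m^2-m^2c_1(m^2).$$

Comparing this with (8) yields

$$m^2G(m^2)=(k-m^2)\,c_1(m^2)\ge0. \tag{9}$$

For $0\le t\le m^2$ we thus have $tG(t)\le tG(m^2)\le m^2G(m^2)$, and (8) gives

$$\rho(m^2)-\rho(t)\ge k\bigl(c_1(t)-c_1(m^2)\bigr)\ge0.\qquad\square \tag{10}$$

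**Proof of Theorem 3.3.** Set

$$W=\frac{\sigma_2^2u+\sigma_1^2v}{\sigma^2},\quad Z=\frac{u-v}\sigma,\quad b=\frac{\sigma_1^2}\sigma,\quad\tau=\frac{\sigma_1\sigma_2}\sigma,\quad m=\frac r\sigma.$$

Then $W\sim\mathcal N(\mu,\tau^2\mathbf I_k)$ and $Z\sim\mathcal N(\theta,\mathbf I_k)$ are jointly Gaussian and uncorrelated, hence independent. The parameters range over $\mu\in\mathbb R^k$ and $\|\theta\|\le m$, and $u_0=\mu+b\theta$. Since $u=W+bZ$, Lemma A.1 shows that (3) is

$$e^*=W+b\,\delta(Z).$$

If $m=0$, read $\delta=0$ and $\rho=0$ throughout. By independence and Lemma A.2, the risk of $e^*$ is

$$k\tau^2+b^2\rho(\|\theta\|^2)\le M\triangleq k\tau^2+b^2\rho(m^2).$$

For the lower bound, draw $\mu\sim\mathcal N(0,L\mathbf I_k)$ and $\theta=\Theta$ independently. The pairs $(\mu,W)$ and $(\Theta,Z)$ are then independent. The posterior mean of $u_0$ is $\frac L{L+\tau^2}W+b\delta(Z)$, and its Bayes risk is

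$$\frac{L}{L+\tau^2}\,k\tau^2+b^2\rho(m^2).$$

The maximum risk of any estimator is at least this number, which tends to $M$ as $L\to\infty$. Hence $e^*$ solves (2).

Finally, translating both observations by $-W$ shows that every equivariant estimator has the form $W+b\,\eta(Z)$. Its risk is $k\tau^2+b^2\mathbb E_\theta\|\eta(Z)-\theta\|^2$, and $\theta$ ranges over the whole ball even when $u_0$ is fixed. The average of this risk over the sphere is $M+b^2\mathbb E\|\eta(Z)-\delta(Z)\|^2$. This exceeds $M$ unless $\eta=\delta$ almost everywhere. $\square$

**Proof of Theorems 3.1 and 3.2.** In both formulations, $\sigma_1^2/\sigma^2=n_S/(n_T+n_S)$. The triple $(r,\|u-v\|,\sigma^{-2})$ equals

$$\Bigl(D,\ D_1,\ \frac{n_Tn_S}{n_T+n_S}\Bigr)\qquad\text{and}\qquad\Bigl(\sqrt2D,\ \sqrt2D_2,\ \frac{2n_Tn_S}{n_T+n_S}\Bigr)$$

in Formulations 1 and 2, respectively. Substituting in Theorem 3.3 gives the stated conditions and weights. $\square$

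## B PROOF OF PROPOSITION 3.5

We keep the notation of Appendix A.

### B.1 UNIQUENESS FOR $k\le2$

For $n\ge2$, let $\psi_n(\mu)$ be $2-\log\|\mu\|/\log n$ clipped to $[0,1]$. These functions are Lipschitz and compactly supported, and they increase with $n$. Since $k\le2$, we have $\int\|\nabla\psi_n\|^2\to0$.

Take the finite prior measure $\psi_n^2(\mu)\,d\mu$ times the law of $\Theta$. Let $e_n$ be the posterior mean of $u_0$, and let $\|\cdot\|_{(n)}$ be the $L^2$ norm under the unnormalized joint measure. Integration by parts in $\mu$ gives

$$e_n-e^*=2\tau^2\,\mathbb E\bigl[\nabla\psi_n(\mu)/\psi_n(\mu)\,\big|\,W\bigr].$$

By Jensen's inequality, $\|e_n-e^*\|_{(n)}^2\le4\tau^4\int\|\nabla\psi_n\|^2\to0$.

Let $e$ be minimax. On the support of the prior its risk is at most $M$, while that of $e^*$ equals $M$. Orthogonality of the posterior mean then gives $\|e-e_n\|_{(n)}\le\|e^*-e_n\|_{(n)}$. Therefore

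$$\|e-e^*\|_{(2)}\le\|e-e^*\|_{(n)}\le2\|e^*-e_n\|_{(n)}\to0.$$

The marginal density of $(W,Z)$ is positive, so $e=e^*$ almost everywhere.

### B.2 NON-UNIQUENESS FOR $k\ge3$

Let $\gamma(w)\triangleq-w/(1+\|w\|^2)$. Both $\gamma$ and its divergence are bounded, and

$$\operatorname{div}\gamma(w)=-\frac{k+(k-2)\|w\|^2}{(1+\|w\|^2)^2}\le-\|\gamma(w)\|^2.$$

Under the sphere prior, $\|\delta(Z)\|^2$ has positive variance. We can therefore choose $\varphi=\beta_0+\beta_1\|\delta\|^2$ such that

$$\mathbb E\,\varphi(Z)=1,\qquad\mathbb E\bigl[\varphi(Z)\|\delta(Z)\|^2\bigr]=m^2.$$

This function is bounded and radial. Put $p(\theta)\triangleq\mathbb E_\theta\varphi(Z)$ and $q(\theta)\triangleq\mathbb E_\theta[\varphi(Z)(\delta(Z)-\theta)]$.

On the sphere, symmetry shows that $p=1$ and that $q(\theta)$ is a constant multiple of $\theta$. The multiple is zero, because

$$\mathbb E\langle q(\Theta),\Theta\rangle=\mathbb E\bigl[\varphi(Z)(\|\delta(Z)\|^2-m^2)\bigr]=0.$$

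Write $\ell\triangleq m^2-\|\theta\|^2$. Since $p$ and $q$ are smooth, $|p-1|+\|q\|=O(\ell)$ uniformly on the ball. Since $c_1'$ is continuous and negative on $[0,m^2]$, (10) gives $b^2(\rho(m^2)-\rho(\|\theta\|^2))\ge\kappa\ell$ for some $\kappa>0$.

For $\varepsilon>0$, consider $e_\varepsilon\triangleq e^*+\varepsilon\varphi(Z)\gamma(W)$. Independence and Gaussian integration by parts in $W$ give

$$\begin{aligned}
\mathbb E\|e_\varepsilon-u_0\|^2-M
&\le-\kappa\ell+2\varepsilon\tau^2p\,\mathbb E\operatorname{div}\gamma(W)+2\varepsilon b\langle q,\mathbb E\gamma(W)\rangle+\varepsilon^2\|\varphi\|_\infty^2\,\mathbb E\|\gamma(W)\|^2\\
&\le-(\kappa-C\varepsilon)\ell-\varepsilon(2\tau^2-C\varepsilon)\,\mathbb E\|\gamma(W)\|^2,
\end{aligned}$$

where $C$ does not depend on $\mu$, $\theta$ or $\varepsilon$. For small $\varepsilon$, the right side is nonpositive on the whole parameter space. Thus $e_\varepsilon$ is minimax, and it differs from $e^*$ on a set of positive measure. $\square$

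## C PROOF OF COROLLARY 4.1

For $y\in\mathcal Y$ and $1\le j\le d$, the functions

$$(x,y')\mapsto\mathbb 1\{y'=y\}\,\sqrt{P_X^{(i)}(x)}\,\bigl(\Lambda_i^{-1/2}\boldsymbol f(x)\bigr)_j$$

are orthonormal by the definition of $\Lambda_i$. The model of Section 4 is a known offset plus the linear combination of these functions with coefficient vector $A_i\boldsymbol g$. Hence $A_i\hat{\boldsymbol g}_i$ consists of $d|\mathcal Y|$ orthonormal coordinates of the Gaussian observation minus that offset.

It follows that $A_T\hat{\boldsymbol g}_T$ and $A_S\hat{\boldsymbol g}_S$ are independent Gaussian vectors with covariances $\sigma_1^2\mathbf I$ and $\sigma_2^2\mathbf I$. In these coordinates, the loss and the constraint are those of (2). Applying Theorem 3.3 and multiplying by $A_T^{-1}$ gives the stated weights. $\square$
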